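# STRONG CONVERGENCE OF REGULARIZATION METHODS FOR QUASI-MIXED EQUILIBRIUM PROBLEMS: WHICH OPERATORS AND WHICH CONSTRAINTS GUARANTEE IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when bounded regularized solutions of a quasi-mixed equilibrium problem have norm convergent subsequences. The space is reflexive, the maximal monotone operator and the continuous concave-convex bifunctions are everywhere defined, the constraint map is weakly Mosco continuous, and the regularizer is of duality-map type. First, this convergence holds for all constraint maps if and only if an operator associated with the data satisfies condition $(S)_+$ after normalization. Second, if that condition fails, one moving linear inequality on a fixed convex set gives a uniquely solvable problem whose regularized solutions all stay a fixed distance from the solution, unless the value of the regularizer at the solution lies in a meagre set. Finally, we characterize the constraint maps for which the convergence holds for all operators.

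**Keywords.** Quasi-equilibrium problems; Maximal monotone operator; Mosco convergence; Regularization; Strong convergence.

## 1. Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$. Given $F:X\rightrightarrows X^*$, bifunctions $\Psi,\Phi:X\times X\to\mathbb R$ and a constraint map $\mathscr K:X\rightrightarrows X$, the quasi-mixed equilibrium problem asks for $x\in\mathscr K(x)$ and $x^*\in F(x)$ with

$$\langle x^*,y-x\rangle+\Psi(x,y)+\Phi(x,y)\ge0,\quad\forall y\in\mathscr K(x).\tag{1.1}$$

Its regularization by $\mathscr R:X\to X^*$, with parameter $\varepsilon>0$, asks for $x\in\mathscr K(x)$ and $x^*\in F(x)$ with

$$\langle x^*+\varepsilon\mathscr R(x),y-x\rangle+\Psi(x,y)+\Phi(x,y)\ge0,\quad\forall y\in\mathscr K(x).\tag{1.2}$$

If $\mathscr K$ is constant and $\Psi=\Phi=0$, this is the Browder–Tikhonov method. Its purpose is to give norm convergence for solvable monotone problems, however ill-posed [1]. This convergence survives approximation of the constraint set, provided the approximation is accurate enough relative to $\varepsilon$; see [2, 3].

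In (1.2), the error in the constraint set depends on the unknown and cannot be prescribed. Regularization of quasi-variational inequalities was developed by Giannessi and Khan [4] and by Khan, Tammer and Zălinescu [5], who also obtain strong convergence under additional hypotheses. For (1.1), Su, Liu and Papageorgiou [6, Theorem 6.1] showed that bounded regularized solutions have subsequences converging *weakly* to solutions. The customary way to upgrade weak convergence is to assume strong monotonicity or condition $(S)_+$; see [7, Corollary 6.4] for an augmented Lagrangian method. Lignola and Morgan [8] showed that solution sets of quasi-variational problems need not be lower stable. We know of no earlier necessary and sufficient condition for norm convergence of (1.2).

We therefore ask for which operators, and for which constraint maps, "weakly" can be replaced by "strongly" in the theorem of [6]. We answer both questions under the hypotheses of Section 2, which concern data defined on all of $X$ (the case $C=X$ of [6]).

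For operators, the answer is a scale-invariant form of $(S)_+$. It is strictly weaker than $(S)_+$, but an operator that is not $(S)_+$ satisfies it for at most one right-hand side. It excludes every bounded linear monotone operator with nonclosed range. When it fails, the solution can be made an isolated point of the feasible set $\{x:x\in\mathscr K(x)\}$, so that feasible approximations converge in norm only if they are eventually exact. For constraint maps, the answer is a condition on normal cones. In Hilbert space, moving balls satisfy it, while moving half-spaces need not.

Section 2 contains the hypotheses and auxiliary facts. Section 3 proves that each of the two conditions suffices, also for perturbed data. Section 4 gives the main construction. Section 5 states the characterizations and computes an example.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for norm and weak convergence. Closed convex sets $Q_n$ converge to $Q$ in the sense of Mosco if weak subsequential limits of points $y_n\in Q_n$ lie in $Q$, and each $y\in Q$ is the norm limit of some $y_n\in Q_n$.

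**Definition 2.1.** An operator $T:X\rightrightarrows X^*$ satisfies

(a) $(S)_+$ if $x_n\rightharpoonup x$, $x_n^*\in T(x_n)$ and $\limsup\langle x_n^*,x_n-x\rangle\le0$ imply $x_n\to x$;

(b) $(\hat S)_+$ if $x_n\rightharpoonup x$, $0\ne x_n^*\in T(x_n)$ and
$$\limsup_{n\to\infty}\Big\langle \frac{x_n^*}{\|x_n^*\|},x_n-x\Big\rangle\le0$$
imply $x_n\to x$.

The following hypotheses are in force throughout.

$(H_F)$ $F$ is maximal monotone with domain $X$.

$(H_\Theta)$ $\Psi$ and $\Phi$ are continuous, concave in the first variable, convex in the second, and zero on the diagonal. We put $\Theta=\Psi+\Phi$.

$(H_{\mathscr K})$ $\mathscr K$ has nonempty closed convex values, and $v_n\rightharpoonup v$ implies $\mathscr K(v_n)\to\mathscr K(v)$ in the sense of Mosco.

$(H_{\mathscr R})$ $\mathscr R$ is maximal monotone, strictly monotone, bounded on bounded sets, and satisfies $(S)_+$.

For example, $\mathscr R=J(\cdot-u)$ is allowed for any $u\in X$, where $J$ is the duality map of an equivalent smooth, locally uniformly convex norm.

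Define
$$A(x)=F(x)+\partial\Theta(x,\cdot)(x).$$
For $x\in\mathscr K(x)$, let $N(x)=\{\nu\in X^*:\langle\nu,y-x\rangle\le0\ \ \forall y\in\mathscr K(x)\}$. Otherwise, let $N(x)=\emptyset$.

**Definition 2.2.** The map $\mathscr K$ satisfies $(N)$ if the conditions $x_n\rightharpoonup x$, $\nu_n\in N(x_n)$, $\nu_n\rightharpoonup\nu$ and
$$\langle\nu_n-\nu,x_n-x\rangle<0\quad\text{for all }n$$
imply $x_n\to x$.

We use these standard facts about an everywhere defined maximal monotone operator $T$ (see [9, 10]). It is locally bounded and has weakly compact convex values. The sum of two such operators is maximal monotone. For a nonempty bounded closed convex set $Q$, the set
$$\operatorname{Sol}(T,Q)=\{x\in Q:\ \exists x^*\in T(x)\ \ \forall y\in Q,\ \langle x^*,y-x\rangle\ge0\}$$
is nonempty and convex. We use the same notation for unbounded $Q$.

By a theorem of Iusem [11], $x\mapsto\partial\Theta(x,\cdot)(x)$ is maximal monotone when $\Theta$ is continuous, concave-convex and zero on the diagonal. Hence $A$ is maximal monotone with domain $X$. By the subdifferential sum rule, (1.2) is equivalent to
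$$0\in A(x)+\varepsilon\mathscr R(x)+N(x),\tag{2.1}$$
and (1.1) is the case $\varepsilon=0$.

The next two lemmas are standard; compare [2, 6, 12]. In both, $T$ is maximal monotone with domain $X$, $x_n\rightharpoonup x$, $x_n^*\in T(x_n)$ and $0\le\sigma_n\to0$.

**Lemma 2.1.** *If $\langle x_n^*,x_n-x\rangle\le\sigma_n(1+\|x_n^*\|)$, then $\{x_n^*\}$ is bounded, $\langle x_n^*,x_n-x\rangle\to0$, and all weak subsequential limits of $\{x_n^*\}$ lie in $T(x)$.*

*Proof.* Let $T$ be bounded by $c$ on the closed ball of radius $\rho$ about $x$. Monotonicity against the points of this ball gives
$$\rho\|x_n^*\|\le\langle x_n^*,x_n-x\rangle+c(\rho+\|x_n-x\|).$$
Thus $\{x_n^*\}$ is bounded and $\limsup\langle x_n^*,x_n-x\rangle\le0$. Monotonicity against an element of $T(x)$ shows that the lower limit is nonnegative. We may now pass to the limit in $\langle y^*-x_n^*,y-x_n\rangle\ge0$, for $y^*\in T(y)$, and use maximality. □

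**Lemma 2.2.** *Let $Q_n\to Q$ in the sense of Mosco, $x_n\in Q_n$, and $\langle x_n^*,y-x_n\rangle\ge-\sigma_n\|y-x_n\|$ for all $y\in Q_n$. Then the conclusions of Lemma 2.1 hold and $x\in\operatorname{Sol}(T,Q)$. If $T$ satisfies $(S)_+$, then $x_n\to x$.*

*Proof.* We have $x\in Q$. Testing with $y_n\in Q_n$, $y_n\to x$, shows that Lemma 2.1 applies, which also gives the last assertion. Fix a subsequence with $x_n^*\rightharpoonup x^*\in T(x)$. For $y\in Q$, testing with $y_n\in Q_n$, $y_n\to y$, gives $\langle x^*,y-x\rangle\ge0$. □

**Remark 2.1.** By Lemma 2.1, $(S)_+$ implies $(\hat S)_+$ for such $T$. The converse fails in an infinite-dimensional Hilbert space. Examples are $T=0$ and $T=I-P$, where $P$ is the projection onto the unit ball. In the second case the normalized values are $x/\|x\|$ with $\|x\|>1$, which gives $(\hat S)_+$, while $T$ vanishes on the ball.

## 3. Strong Convergence of Regularized Solutions

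We allow perturbed data $F_n,\Psi_n,\Phi_n$ satisfying the following condition, which covers the error bounds $(H_1)$–$(H_3)$ of [6].

$(H_\delta)$ For all $x,y\in X$, each element of $F_n(x)$ is within $\delta_n(1+\|x\|)$ of an element of $F(x)$, and
$$|\Psi_n(x,y)-\Psi(x,y)|+|\Phi_n(x,y)-\Phi(x,y)|\le\delta_n(1+\|x\|)\|x-y\|.$$

**Theorem 3.1.** *Assume $(H_\delta)$, $0<\varepsilon_n\to0$ and $\delta_n/\varepsilon_n\to0$. Let $x_n$ solve (1.2) with the data $F_n,\Psi_n,\Phi_n,\varepsilon_n$, and let $\{x_n\}$ be bounded. If $A$ satisfies $(\hat S)_+$ or $\mathscr K$ satisfies $(N)$, then a subsequence of $\{x_n\}$ converges in norm to a solution of (1.1).*

*Proof.* By $(H_\delta)$, for some $w_n\in F(x_n)$ the point $x_n$ minimizes the continuous convex function
$$y\mapsto\langle w_n+\varepsilon_n\mathscr R(x_n),y-x_n\rangle+\Theta(x_n,y)+2\delta_n(1+\|x_n\|)\|y-x_n\|$$
on $\mathscr K(x_n)$. The sum rule gives
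$$x_n^*+p_n+\nu_n=0,\qquad x_n^*\in A(x_n),\quad\nu_n\in N(x_n),\quad\|p_n-\varepsilon_n\mathscr R(x_n)\|=o(\varepsilon_n).$$
In particular, $p_n\to0$. By Lemma 2.2 we may assume that $x_n\rightharpoonup x$ and $x_n^*\rightharpoonup x^*\in A(x)$, where $x$ solves (1.1).

Suppose that $\inf\|x_n-x\|>0$ along a further subsequence. Since $\mathscr R$ satisfies $(S)_+$, we have $\liminf\langle\mathscr R(x_n),x_n-x\rangle>0$. Hence, for any $y_n\to x$,
$$\langle p_n,x_n-y_n\rangle>0\quad\text{for large }n.\tag{3.1}$$

Take first $y_n\in\mathscr K(x_n)$. Then $\langle\nu_n,x_n-y_n\rangle\ge0$, so $\langle x_n^*,x_n-y_n\rangle<0$. Thus $x_n^*\ne0$ and
$$\langle x_n^*/\|x_n^*\|,x_n-x\rangle\le\|y_n-x\|\to0.$$
So $(\hat S)_+$ fails.

Next, $\nu_n\rightharpoonup\nu=-x^*$, and (3.1) with $y_n=x$ gives
$$\langle\nu_n-\nu,x_n-x\rangle=-\langle x_n^*-x^*,x_n-x\rangle-\langle p_n,x_n-x\rangle<0$$
for large $n$. So $(N)$ fails too, a contradiction. □

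**Corollary 3.1.** *Let $\varphi:X\to\mathbb R$ be continuous and convex, with $\partial\varphi$ satisfying $(S)_+$. Let $m:X\to X$ and $\rho:X\to\mathbb R$ map weakly convergent sequences to norm convergent ones, and let $\rho(v)>\inf\varphi$ for all $v$. Then*
$$\mathscr K(v)=\{y:\varphi(y-m(v))\le\rho(v)\}$$
*satisfies $(H_{\mathscr K})$ and $(N)$. Thus Theorem 3.1 applies with no further condition on $F,\Psi,\Phi$.*

*Proof.* Weak lower semicontinuity of $\varphi$ gives the first Mosco condition. Points satisfying the strict inequality are dense in $\mathscr K(v)$, and each lies in $\mathscr K(v_n)$ eventually when $v_n\rightharpoonup v$. This gives the second.

Let $x_n,\nu_n$ be as in Definition 2.2, so that $\langle\nu_n,x_n-x\rangle<\langle\nu,x_n-x\rangle$. Either $\nu=0$ or $\liminf\|\nu_n\|>0$. In both cases $\nu_n\ne0$ eventually, and $\limsup\langle\nu_n/\|\nu_n\|,x_n-x\rangle\le0$. By Slater's condition, $\nu_n$ is a positive multiple of an element of $\partial\varphi(x_n-m(x_n))$. Remark 2.1 gives $x_n-m(x_n)\to x-m(x)$, hence $x_n\to x$. □

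This includes the constraint $\|\nabla y\|_{L^p}^p\le\rho(v)$ in $W_0^{1,p}(\Omega)$, for bounded $\Omega$ and $1<p<\infty$.

## 4. Nonconvergence under One Moving Linear Inequality

In this section $A$ does not satisfy $(\hat S)_+$. Let $\bar x$ be the weak limit of a sequence that violates the condition. Our hypotheses are invariant under translation, so we take $\bar x=0$ in the lemmas and proofs. Put $\eta_n=32^{-n}$.

**Lemma 4.1.** *There are $z_n\rightharpoonup0$ and $z_n^*\in A(z_n)$ with $z_n^*\rightharpoonup z^*\in A(0)$ and $\langle z_n^*,z_n\rangle\to0$, for which the following objects exist.*

(i) *Functionals $b_n\in X^*$ biorthogonal to $\{z_n\}$, with $\beta=\sup\|b_n\|<\infty$.*

(ii) *Positive multiples $a_n$ of $z_n^*$ with $|\langle a_m,z_n\rangle|\le\eta_{\min\{m,n\}}$ for all $m,n$.*

(iii) *A separable linear subspace $L$ containing all $z_n$, dense in $X$ if $X$ is separable, and a nonzero linear functional $a$ on $L$, possibly discontinuous. They satisfy $|a(z_n)|\le\eta_n$, and $\langle a_n,d\rangle=a(d)+O(\eta_n)$ for each $d\in L$.*

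(iv) *A seminorm $|\cdot|_w\le\|\cdot\|$ on $X$, induced by a symmetric bilinear form. It is a norm on $Y=\overline L$, tends to zero along weakly null sequences, and satisfies $|z_n|_w\le\eta_n$.*

*Proof.* We pass to subsequences freely. Choose $z_n\rightharpoonup0$ with $\inf\|z_n\|>0$, and $0\ne z_n^*\in A(z_n)$, such that $u_n=z_n^*/\|z_n^*\|$ satisfies $\limsup\langle u_n,z_n\rangle\le0$. By Lemma 2.1 we may assume that $z_n^*\rightharpoonup z^*\in A(0)$, $\langle z_n^*,z_n\rangle\to0$ and $u_n\rightharpoonup u$.

Monotonicity gives $\langle u_n,z_n\rangle\ge\langle z^*,z_n\rangle/\|z_n^*\|$. The right side is zero if $z^*=0$, and tends to zero otherwise. Thus $\langle u_n,z_n\rangle\to0$.

A weakly null sequence bounded away from zero has a basic subsequence [13]. Its coefficient functionals are uniformly bounded, and their Hahn–Banach extensions give (i). This property passes to subsequences.

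Fix a sequence $\{d_k\}$ containing all the $z_n$, and dense in $X$ if $X$ is separable. If $u\ne0$, choose $e\in X$ with $\langle u,e\rangle=1$. If $u=0$, then
$$\theta_n=\frac1n+|\langle u_n,z_n\rangle|+\sum_k2^{-k}\frac{|\langle u_n,d_k\rangle|}{1+\|d_k\|}\to0.$$
In this case $\|u_n/\theta_n\|\to\infty$, and the uniform boundedness principle gives $e\in X$ with $\langle u_n,e\rangle/\theta_n\to+\infty$ along a subsequence.

In both cases we may assume $\langle u_n,e\rangle>0$. Put
$$a_n=u_n/\langle u_n,e\rangle,\qquad L=\operatorname{span}\{e,d_1,d_2,\dots\}.$$
Then $a_n$ converges pointwise on $L$ to a linear functional $a$ with $a(e)=1$. Indeed, $a=u|_L$ in the first case, and $a(d_k)=0$ for all $k$ in the second. In both cases $a(z_n)\to0$ and $\langle a_n,z_n\rangle\to0$.

Choose $\omega_k$ in the unit ball of $X^*$ separating the points of $Y$, and put $|y|_w^2=\sum_{k\ge1}2^{-k}\langle\omega_k,y\rangle^2$.

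Finally, extract a subsequence inductively. Take its $n$th term so far out that $|a(z_n)|<\eta_n$, $|z_n|_w\le\eta_n$, and, for all $m\le n$,
$$|\langle a_m,z_n\rangle|\le\eta_m,\qquad|\langle a_n,z_m\rangle|\le\eta_m,\qquad|\langle a_n,d_m\rangle-a(d_m)|\le\eta_n.$$
For $m<n$, the middle inequality can be achieved because $|a(z_m)|<\eta_m$. This proves (ii)–(iv). □

We next construct a convex set on which the solution jumps under an arbitrarily shallow linear cut. Define
$$g=\sum_{m\ge1}2^{-m}b_m,\qquad q(y)=|y|_w^2+\sum_{m\ge1}16^{-m}\langle b_m,y\rangle^2,\qquad\ell(y)=\inf_n\big(\langle a_n,y\rangle+\eta_n\big),$$
$$D=\{y\in Y:\|y\|\le1,\ q(y)\le\ell(y)\},\qquad D_t=\{y\in D:\langle g,y\rangle\ge t\},$$
and put $S(t)=\operatorname{Sol}(A,D_t)$. The function $q$ is continuous and convex, and $\ell$ is concave and upper semicontinuous with $\ell(0)=0$. So $D$ is closed and convex, and contains $0$.

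**Lemma 4.2.** *The following assertions hold.*

(a) *If $d\in L$ and $a(d)>0$, then $sd\in D$ for small $s>0$. There is $y_0\in D\cap L$ with $a(y_0)>0$ and $\langle g,y_0\rangle>0$.*

(b) *The functional $z^*$ is nonnegative on $D$, and $S(0)=\{0\}$.*

(c) *There are $t_0,r>0$ with $2t_0\le\langle g,y_0\rangle$ and $r\|g\|<t_0$ such that*
$$\|v\|>r\quad\text{and}\quad\langle g,v\rangle=t\qquad\text{whenever }0<t\le t_0,\ v\in S(t).$$

*Proof.* **Step 1.** Proof of (a).

For small $s>0$, Lemma 4.1(iii) gives $\ell(sd)\ge sa(d)$, whereas $q(sd)=s^2q(d)$. This proves the first assertion. Take $e\in L$ with $a(e)=1$, and put $d=z_j+2\eta_je$. Then $a(d)>0$, and $\langle g,d\rangle=2^{-j}+2\eta_j\langle g,e\rangle>0$ for large $j$. Let $y_0$ be a small positive multiple of $d$.

**Step 2.** If $0\le t\le2^{-j}$, $v\in S(t)$ and $\|v\|<1$, then
$$q(v)\le3\eta_j+2\beta\,16^{-j}\|v\|.\tag{4.1}$$

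Suppose otherwise, and put $v_s=v+s(z_j-v)$ for $0<s<1$. By Lemma 4.1(ii), $\ell(z_j)\ge-\eta_j$. Concavity gives $\ell(v_s)\ge(1-s)q(v)-s\eta_j$. Writing $q(\cdot,\cdot)$ for the bilinear form of $q$, we obtain
$$\ell(v_s)-q(v_s)\ge s\big(q(v)-\eta_j-2q(v,z_j)\big)-s^2q(z_j-v).$$
By Lemma 4.1(i) and (iv), $q(v,z_j)\le\eta_j+16^{-j}\beta\|v\|$. So the coefficient of $s$ is positive. Since $\|v\|<1$ and $\langle g,z_j\rangle=2^{-j}\ge t$, it follows that $v_s\in D_t$ for small $s$.

Testing with $v_s$ gives $\langle v^*,z_j-v\rangle\ge0$ for some $v^*\in A(v)$. By monotonicity, $\langle z_j^*,z_j-v\rangle\ge0$. Therefore
$$q(v)\le\ell(v)\le\langle a_j,v\rangle+\eta_j\le\langle a_j,z_j\rangle+\eta_j\le2\eta_j,$$
contrary to our supposition.

**Step 3.** Proof of (b).

If $0\ne y\in D$, then $\langle a_n,y\rangle\ge q(y)-\eta_n>0$ for large $n$. Hence $\langle z^*,y\rangle\ge0$, and $0\in S(0)$. Letting $j\to\infty$ in (4.1) shows that $S(0)$ has no other point of norm less than $1$. As $S(0)$ is convex, $S(0)=\{0\}$.

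**Step 4.** Proof of (c).

Choose $t_0\in(0,1/2]$ and then $r\in(0,1)$ so small that $2t_0\le\langle g,y_0\rangle$, $r\|g\|<t_0$ and
$$2\kappa+\beta r\le\tfrac12,\qquad\text{where }\kappa=(6t_0+2\beta r)^{1/2}.$$
Suppose that $0<t\le t_0$, $v\in S(t)$ and $\|v\|\le r$. Take $j\ge1$ with $2^{-j-1}<t\le2^{-j}$. By (4.1), $q(v)\le16^{-j}\kappa^2$, so $|\langle b_m,v\rangle|\le4^{m-j}\kappa$ for every $m$. Consequently,
$$\langle g,v\rangle\le\sum_{m\le j}2^{-m}4^{m-j}\kappa+\sum_{m>j}2^{-m}\beta r\le2^{-j}(2\kappa+\beta r)<t.$$
This contradicts $v\in D_t$.

Finally, suppose that $v\in S(t)$ and $\langle g,v\rangle>t>0$. For each $y\in D_0$, we have $v+s(y-v)\in D_t$ for small $s>0$. Thus $v\in S(0)=\{0\}$, which is impossible. □

We now let the depth of the cut depend on the unknown.

**Theorem 4.1.** *Assume that $A$ does not satisfy $(\hat S)_+$. Then there are $\bar x\in X$, $r>0$, a bounded closed convex set $D$, a functional $g\in X^*$ and a Lipschitz, sequentially weakly continuous function $\tau:X\to\mathbb R$ such that*
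$$\mathscr K(v)=\{y\in D:\langle g,y\rangle\ge\tau(v)\}$$
*has the following properties.*

(a) *It satisfies $(H_{\mathscr K})$ and is Lipschitz for the Hausdorff distance. Some $y_0\in D$ satisfies $\langle g,y_0\rangle>\sup\tau$.*

(b) *The point $\bar x$ is the only solution of (1.1), and $v\notin\mathscr K(v)$ whenever $0<\|v-\bar x\|\le r$.*

(c) *For every $\mathscr R$ satisfying $(H_{\mathscr R})$, every $\varepsilon>0$ and every $f\in X^*$, problem (1.2) with $F+f$ in place of $F$ has a solution $x$ with $\|x-\bar x\|>r$.*

(d) *There is a closed convex nowhere dense set $G\subset X^*$, containing $0$ and independent of $\mathscr R,\varepsilon,f$, such that all solutions of the problem in (c) satisfy $\|x-\bar x\|>r$ whenever $f+\varepsilon\mathscr R(\bar x)\notin G$. If $X$ is separable and $A(\bar x)$ is a singleton, then $G$ is a subspace of dimension at most two.*

*Proof.* We keep the preceding notation, with $\bar x=0$.

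**Step 1.** Construction of $\tau$.

Put $U=\{v\in D:\|v\|\le r\}$ and $Z=\bigcup_{0<t\le t_0}S(t)$. With distances measured in $|\cdot|_w$, define on $X$
$$h(v)=\operatorname{dist}_w(v,Z\cup\{0\})-\operatorname{dist}_w(v,U),$$
$$\tau(v)=\min\big\{t_0,\max\{0,\langle g,v\rangle+h(v)\}\big\}.$$
By Lemma 4.1(iv), $\tau$ is Lipschitz and sequentially weakly continuous. Also, $\tau(0)=0$. We claim that
$$h<0\ \text{ on }Z,\qquad h>0\ \text{ on }U\setminus\{0\}.\tag{4.2}$$
On the weakly compact set $D$, convergence in $|\cdot|_w$ is weak convergence. The first inequality holds because $U$ is weakly closed and disjoint from $Z$. If the second failed at $v$, there would be $v_n\in S(t_n)$ with $v_n\rightharpoonup v$ and $t_n\to t\in[0,t_0]$.

For $0\le s<s'\le t_0$ and $y\in D_s$, the point $y+t_0^{-1}(s'-s)(y_0-y)$ lies in $D_{s'}$, because $\langle g,y_0\rangle\ge2t_0$. Hence
$$d_H(D_s,D_{s'})\le2|s-s'|/t_0.\tag{4.3}$$
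In particular, $D_{t_n}\to D_t$ in the sense of Mosco. Lemma 2.2 then gives $v\in S(t)$, contrary to Lemma 4.2(b),(c). This proves (4.2). Assertion (a) follows from (4.3) and the properties of $\tau$.

**Step 2.** Proof of (b).

On $U$ we have $\langle g,v\rangle<t_0$. Thus (4.2) gives
$$\tau(v)>\langle g,v\rangle\quad\text{for }v\in U\setminus\{0\},\tag{4.4}$$
which proves the second assertion of (b).

A point $v$ solves (1.1) exactly when $v\in S(\tau(v))$. So $0$ is a solution, and it is the only one with $\tau(v)=0$. If $v$ were a solution with $t=\tau(v)>0$, then $v\in Z$ and $\langle g,v\rangle=t$. By (4.2), $\tau(v)\le\max\{0,t+h(v)\}<t$, a contradiction.

**Step 3.** Proof of (c).

The operator $T=A+f+\varepsilon\mathscr R$ is maximal monotone and strictly monotone. It inherits $(S)_+$ from $\mathscr R$, because $\liminf\langle x_n^*+f,x_n-x\rangle\ge0$ whenever $x_n\rightharpoonup x$ and $x_n^*\in A(x_n)$. Hence $\operatorname{Sol}(T,D_t)$ is a single point $p(t)$. By Lemma 2.2 and (4.3), $p$ is norm continuous on $[0,t_0]$. Moreover, $p(t)\ne0$ for $t>0$.

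The continuous function $\chi(t)=\tau(p(t))-t$ satisfies $\chi(0)\ge0\ge\chi(t_0)$, and each of its zeros gives a regularized solution $p(t)$. If $p(0)\ne0$, any zero gives a nonzero solution.

If $p(0)=0$, then $p(t)\in U\setminus\{0\}$ for small $t>0$. For such $t$, (4.4) gives $\chi(t)>\langle g,p(t)\rangle-t\ge0$. So $\chi$ has a positive zero, and again there is a nonzero solution. By (b), its norm exceeds $r$.

**Step 4.** Proof of (d).

Let $L_0=\{d\in L:a(d)=\langle g,d\rangle=0\}$, and let $W\subset X^*$ be its annihilator. Put $G=W-A(0)$. This set is convex, and it is closed because $A(0)$ is weakly compact.

Suppose that $\xi\in X^*$ is nonnegative on $D_0$. For $d\in L_0$ and $\lambda\in\mathbb R$, Lemma 4.2(a) shows that small positive multiples of $y_0+\lambda d$ lie in $D_0$. Hence $\langle\xi,y_0+\lambda d\rangle\ge0$ for all $\lambda$, so $\xi\in W$. In particular, $z^*\in W$ and $0\in G$.

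If $0$ solves the problem in (c), then $w+f+\varepsilon\mathscr R(0)$ is nonnegative on $D_0$ for some $w\in A(0)$. Hence $f+\varepsilon\mathscr R(0)\in G$. Every other solution has norm greater than $r$, by (b).

It remains to show that $G$ is small. The linear map $(a,g):L\to\mathbb R^2$ has a linear right inverse on its range, and it tends to zero along $z_n$. So there are $y_n\in L_0$ with $\|y_n-z_n\|\to0$. Monotonicity gives $\langle w,z_n\rangle\le\langle z_n^*,z_n\rangle$ for all $w$ in the bounded set $A(0)$. Therefore
$$\liminf_{n\to\infty}\ \inf_{\xi\in G}\langle\xi,y_n\rangle\ge0.$$
If $G$ contained a ball with centre $\xi_0$ and radius $c>0$, the infimum would be at most $\langle\xi_0,y_n\rangle-c\|y_n\|$. This is impossible, since $y_n\rightharpoonup0$ and $\liminf\|y_n\|\ge1/\beta$. Thus $G$ is nowhere dense.

If $A(0)=\{z^*\}$, then $G=W$. If $X$ is separable, then $L$ is dense, so $\dim W\le\dim(L/L_0)\le2$. □

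**Remark 4.1.** Take $f=0$, and let $\mathscr R(\bar x)$ lie outside the meagre cone $\bigcup_{k\ge1}kG$. Then all regularized solutions, for all $\varepsilon>0$, are at distance greater than $r$ from $\bar x$. By Lemma 2.2 they still converge weakly to $\bar x$ as $\varepsilon\to0$. For any other regularizer and each $\varepsilon$, arbitrarily small data errors $f$ put all regularized solutions at distance greater than $r$. If $\Psi=\Phi=0$ and $\mathscr R$ is the duality map of Section 2, the example satisfies all hypotheses of [6, Theorems 5.1 and 6.1].

## 5. Characterizations of Strong Convergence

Fix $\mathscr R$ satisfying $(H_{\mathscr R})$. We say that the regularization *converges strongly* if, whenever $0<\varepsilon_n\to0$, every bounded sequence of solutions $x_n$ of (1.2) with $\varepsilon=\varepsilon_n$ has a norm convergent subsequence. By Lemma 2.2, the limit solves (1.1).

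**Theorem 5.1.**

(i) *Let $F,\Psi,\Phi$ satisfy $(H_F)$ and $(H_\Theta)$. The regularization converges strongly for every $\mathscr K$ satisfying $(H_{\mathscr K})$ if and only if $A$ satisfies $(\hat S)_+$.*

(ii) *Let $\mathscr K$ satisfy $(H_{\mathscr K})$. The regularization converges strongly for all $F,\Psi,\Phi$ satisfying $(H_F)$ and $(H_\Theta)$ if and only if $\mathscr K$ satisfies $(N)$.*

*Proof.* Theorems 3.1 and 4.1 give everything except necessity in (ii). Suppose that $(N)$ fails. Then there are $x_n\rightharpoonup x$ with $\inf\|x_n-x\|>0$, and $\nu_n\in N(x_n)$ with $\nu_n\rightharpoonup\nu$, such that
$$\theta_n=-\langle\nu_n-\nu,x_n-x\rangle>0.$$
We have $x\in\mathscr K(x)$, so there are $y_n\in\mathscr K(x_n)$ with $y_n\to x$. Since $\langle\nu_n,x_n-y_n\rangle\ge0$, it follows that $\theta_n\to0$.

Choose $M>\sup_{n,m}\|\mathscr R(x_n)\|\,\|x_n-x_m\|$, and put
$$\varepsilon_n=\theta_n/(2M),\qquad x_n^*=-\nu_n-\varepsilon_n\mathscr R(x_n).$$
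Then
$$\langle x_n^*-x_m^*,x_n-x_m\rangle\ge\tfrac12(\theta_n+\theta_m)+\langle\nu_n-\nu,x_m-x\rangle+\langle\nu_m-\nu,x_n-x\rangle.$$
For fixed $n$, the right side tends to $\theta_n/2>0$ as $m\to\infty$. After extracting a subsequence inductively, the pairs $(x_n,x_n^*)$ therefore form a monotone subset of $X\times B^*$, for some closed ball $B^*\subset X^*$.

The Debrunner–Flor theorem [14] states that, for any monotone subset of $X\times B^*$ and any $y\in X$, some pair $(y,y^*)$ with $y^*\in B^*$ can be added without losing monotonicity. By Zorn's lemma, our set has a monotone extension with domain $X$, and hence a maximal monotone extension $F$ with domain $X$. Take $\Psi=\Phi=0$. By (2.1), $x_n$ solves (1.2) with $\varepsilon=\varepsilon_n$, and $\{x_n\}$ has no norm convergent subsequence. □

Each part concerns one ingredient of the problem, uniformly over the other. The theorem does not classify individual pairs $(A,\mathscr K)$.

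**Corollary 5.1.** *If $A$ does not satisfy $(S)_+$, then $A-f$ satisfies $(\hat S)_+$ for at most one $f\in X^*$. If $T:X\to X^*$ is bounded, linear and monotone, then $T-f$ satisfies $(\hat S)_+$ exactly when $T$ satisfies $(S)_+$, or $T=0$ and $f=0$. In particular, Theorem 4.1 applies to $T-f$ for every $f$ when the range of $T$ is not closed.*

*Proof.* Let $x_n\rightharpoonup x$ and $x_n^*\in A(x_n)$ violate $(S)_+$, with $\inf\|x_n-x\|>0$. Any subsequence on which $\|x_n^*-f\|$ is bounded away from zero violates $(\hat S)_+$ for $A-f$. Hence that condition forces $x_n^*\to f$.

If $T$ fails $(S)_+$, there are $u_n\rightharpoonup0$ with $\inf\|u_n\|>0$ and $\langle Tu_n,u_n\rangle\to0$. The preceding argument applies to $x+u_n$ for every $x$. So $(\hat S)_+$ for $T-f$ forces $Tx=f$ for every $x$, that is, $T=0$ and $f=0$. The converse follows from Remark 2.1.

If the range of $T$ is not closed, there is a bounded sequence with $\operatorname{dist}(x_n,\ker T)=1$ and $Tx_n\to0$. A weakly convergent subsequence has its limit in $\ker T$ and violates $(S)_+$. □

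The failure also occurs for simple explicit data.

**Example 5.1.** Let $X=L^2(0,1)$, $\mathscr R=I$ and $\Psi=\Phi=0$. Put $\bar x(t)=t$, $c(t)=\sqrt t-2t$, and
$$F(x)(t)=t\,(x(t)-\bar x(t)),$$
$$\mathscr K(v)=\Big\{y:\int_0^1(y-\bar x)\ge\min\Big\{1,\int_0^1(1+c)(v-\bar x)\Big\}\Big\}.$$
These parallel half-spaces satisfy $(H_{\mathscr K})$ and all contain $\bar x+1$.

Write $w=x-\bar x$ and $k(w)=\min\{1-\int_0^1w,\ \int_0^1cw\}$. Inclusion (2.1) says that, for some constant $\mu\ge0$,
$$(t+\varepsilon)w+\varepsilon t=\mu,\qquad k(w)\le0,\qquad\mu\,k(w)=0.$$
For $\varepsilon=0$, the only solution is $w=0$, since $1/t\notin L^2(0,1)$. For $\varepsilon>0$, put $\lambda=\mu+\varepsilon^2$. Then $w=\lambda/(t+\varepsilon)-\varepsilon$, and
$$\int_0^1w=\lambda\log(1+1/\varepsilon)-\varepsilon,\qquad\int_0^1cw=\frac\varepsilon3-\lambda I_\varepsilon,$$
where
$$I_\varepsilon=2\sqrt\varepsilon\arctan(1/\sqrt\varepsilon)-2\varepsilon\log(1+1/\varepsilon)\sim\pi\sqrt\varepsilon.$$
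For small $\varepsilon$, $k(w)$ is positive at $\mu=0$, decreases strictly in $\lambda$, and vanishes at $\lambda=\varepsilon/(3I_\varepsilon)$. So there is exactly one regularized solution $x_\varepsilon$. Since $\|1/(t+\varepsilon)\|^2=1/(\varepsilon+\varepsilon^2)$,
$$\lim_{\varepsilon\to0}\|x_\varepsilon-\bar x\|=\frac1{3\pi},$$
although $x_\varepsilon\rightharpoonup\bar x$ by Lemma 2.2. With the constraint frozen at $\mathscr K(\bar x)$, the same method converges in norm by the Browder–Tikhonov theorem.
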